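# Minimization Problem of Cross-Validation Criterion in Generalized Ridge Regression: Local Minima and the Limit of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized ridge regression (GRR), the ridge parameters that minimize the $C_p$ criterion or the generalized cross-validation (GCV) criterion are known in closed form. This paper treats the leave-one-out cross-validation (CV) criterion, computed with the penalty matrix held fixed. Suppose that the principal components are given and that no observation has leverage above a fixed $h\in(0,1)$. We show that CV criterion can be minimized in polynomial time up to a factor $1+101h^4/(1-h)$, and that achieving a factor $1+ch^4/(1-h)$ is NP-hard, where $c>0$ is an absolute constant. In particular, exact minimization is NP-hard however small $h$ is. When $h\le 1/20$, every local minimum is within a factor $1+20h^4$ of the global minimum, whatever the response vector, and the exponent four cannot be improved.

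**Key words:** Approximation ratio, Cross-validation criterion, Generalized ridge regression, Leverage, Local minimum, Multiple ridge parameters, NP-hardness.

**MSC 2020 subject classifications:** Primary 62J07, Secondary 68Q17, 90C26.

## 1. Introduction

Let a response vector $\boldsymbol y\in\mathbb R^n$ and an $n\times k$ matrix $\boldsymbol X$ of rank $m$ with centered columns be related by

$$\boldsymbol y=\mu\boldsymbol 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon. \tag{1.1}$$

The generalized ridge regression (GRR) of Hoerl and Kennard (1970) fits (1.1) by least squares with the penalty $\boldsymbol\beta'\boldsymbol Q\boldsymbol\Theta\boldsymbol Q'\boldsymbol\beta$. Here $\boldsymbol Q$ is an orthogonal matrix of eigenvectors of $\boldsymbol X'\boldsymbol X$ and $\boldsymbol\Theta=\mathrm{diag}(\theta_1,\dots,\theta_k)$, so each principal component has its own ridge parameter. Three standard criteria for choosing these parameters are $C_p$ (Mallows, 1973), generalized cross-validation (GCV; Craven & Wahba, 1979) and leave-one-out cross-validation (CV; Allen, 1974; Stone, 1974).

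Two of the three minimization problems have been solved. The minimizer of $C_p$ criterion has a closed form (see, e.g., Lawless, 1981), and Yanagihara (2018) found a closed form for GCV criterion. Ohishi *et al.* (2020) gave a fast algorithm for a wide class of criteria built from the residual sum of squares and the trace of the hat matrix. CV criterion lies outside this class because it uses each diagonal element of the hat matrix separately. GCV criterion replaces these elements by their average. It is natural to ask how much of the explicit solution survives when this replacement is undone.

For a single ridge parameter, Stephenson *et al.* (2021) showed that CV criterion can have several local minima, gave asymptotic conditions for quasiconvexity, and asked how bad the local minima can be. Sharma (2026) showed that a validation error can be minimized in polynomial time over a single ridge parameter, whereas the corresponding problem for the lasso is NP-hard. With multiple ridge parameters, cross-validation is minimized in practice by annealing or local search, without a global guarantee (e.g., van de Wiel *et al.*, 2021; Maroni *et al.*, 2023). General sums of ratios are NP-hard to minimize (Freund & Jarre, 2001), but this does not settle our problem, whose numerators and denominators are tied to the same orthonormal vectors. We know of no earlier hardness result for CV criterion in GRR, and of no earlier worst-case bound on its local minima.

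In this paper, we show that the difficulty is governed by the largest leverage. Let all leverages be at most $h<1$, and let the principal components be given. Unless $\mathrm P=\mathrm{NP}$, the smallest relative error that a polynomial-time method can guarantee is, up to absolute constants,

$$\frac{h^4}{1-h}.$$

Hence the explicit solution for GCV criterion has no efficiently computable counterpart for CV criterion. On the other hand, when $h\le1/20$, every local minimum already attains this order. All results are deterministic statements about the criterion and need no assumption on $\boldsymbol\varepsilon$.

Section 2 fixes the notation and states two inequalities for CV criterion. Section 3 presents the main theorems. Section 4 describes the data sets on which the lower bounds rest. The longer proofs are collected in the Appendix.

## 2. Preliminaries

Let $d_1,\dots,d_m$ be the positive eigenvalues of $\boldsymbol X'\boldsymbol X$, corresponding to the first $m$ columns of $\boldsymbol Q$. Let $\boldsymbol p_j=(p_{1j},\dots,p_{nj})'$ be the $j$th column of $\boldsymbol X\boldsymbol Q$ divided by $d_j^{1/2}$. The vectors $\boldsymbol p_1,\dots,\boldsymbol p_m$ are orthonormal and orthogonal to $\boldsymbol 1_n$. Put $z_j=\boldsymbol p_j'\boldsymbol y$, and let $\boldsymbol r$ be the ordinary least squares (OLS) residual vector. The leverage of the $i$th observation is

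$$h_i=\frac1n+\sum_{j=1}^mp_{ij}^2 .$$

Throughout, we assume that $\max_ih_i\le h<1$, and we write $\ell=1-h$ and $\eta=h/\ell$. This assumption excludes the saturated case $m=n-1$.

The fitted vector $\hat{\boldsymbol y}_{\boldsymbol\delta}$ of GRR depends on the ridge parameters only through

$$\delta_j=\frac{\theta_j}{d_j+\theta_j}\in[0,1]\quad(j=1,\dots,m),$$

where $\theta_j=\infty$ is allowed. The residual vector, and one minus the $i$th diagonal element of the hat matrix, are

$$\boldsymbol e(\boldsymbol\delta)=\boldsymbol r+\sum_{j=1}^m\delta_jz_j\boldsymbol p_j,\qquad w_i(\boldsymbol\delta)=1-h_i+\sum_{j=1}^mp_{ij}^2\delta_j\in[\ell,1]. \tag{2.1}$$

When one observation is deleted and the penalty matrix is held fixed, the prediction error for that observation is $\rho_i=e_i/w_i$ (see, e.g., Golub *et al.*, 1979). Thus $n$ times CV criterion is

$$f(\boldsymbol\delta)=\sum_{i=1}^n\frac{e_i(\boldsymbol\delta)^2}{w_i(\boldsymbol\delta)^2}. \tag{2.2}$$

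We denote its minimum on $[0,1]^m$ by $f_*$. From (2.1),

$$f(\boldsymbol\delta)\ge\|\boldsymbol e(\boldsymbol\delta)\|^2=\|\boldsymbol r\|^2+\sum_{j=1}^mz_j^2\delta_j^2,\qquad \|\boldsymbol r\|^2\le f_*\le f(\boldsymbol 0_m)\le\frac{\|\boldsymbol r\|^2}{\ell^2}. \tag{2.3}$$

If $\boldsymbol r=\boldsymbol 0_n$, then $\boldsymbol\delta=\boldsymbol 0_m$ is optimal, so we assume that $\boldsymbol r\ne\boldsymbol 0_n$.

Define the following functions of $\boldsymbol\delta$:

$$A_j=\sum_{i=1}^n\frac{p_{ij}^2\rho_i^2}{w_i},\quad B_j=\sum_{i=1}^n\frac{p_{ij}\rho_i}{w_i},\quad G_j=z_jB_j-A_j,\quad L_j=\frac{2(z_j^2+4\eta A_j)}{\ell^2}. \tag{2.4}$$

Then $\partial f/\partial\delta_j=2G_j$. A vector $\boldsymbol\xi$ is *feasible* at $\boldsymbol\delta$ if $\boldsymbol\delta+\boldsymbol\xi\in[0,1]^m$. The point $\boldsymbol\delta$ is *stationary* if $G_j\xi_j\ge0$ for all $j$ and all feasible $\boldsymbol\xi$. Every local minimizer is stationary.

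The first lemma places $f$ between two separable quadratic functions (see Appendix A for the proof).

**Lemma 1.** *Let $K_\ell=1+(1+\ell^{-1})^2/4$. For every $\boldsymbol\delta\in[0,1]^m$ and every feasible $\boldsymbol\xi$,*

$$\sum_{j=1}^m\Big(\frac{z_j^2}{5}-K_\ell\,\eta A_j\Big)\xi_j^2\ \le\ f(\boldsymbol\delta+\boldsymbol\xi)-f(\boldsymbol\delta)-2\sum_{j=1}^mG_j\xi_j\ \le\ \sum_{j=1}^mL_j\xi_j^2 .$$

Negative curvature thus requires some $A_j$ to be much larger than $z_j^2$. The orthogonality of the $\boldsymbol p_j$ limits the extent to which this can happen without making the gradient large. This gives the key inequality (see Appendix B for the proof).

**Lemma 2.** *Suppose that $h\le1/20$. For every $\boldsymbol\delta\in[0,1]^m$ and every feasible $\boldsymbol\xi$,*

$$f(\boldsymbol\delta+\boldsymbol\xi)\ge(1-16\eta^4)f(\boldsymbol\delta)+\sum_{j=1}^m\Big(2G_j\xi_j-|G_j\xi_j|+\frac{L_j\xi_j^2}{200}\Big). \tag{2.5}$$

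## 3. Main Results

### 3.1. Local Minima of CV Criterion

When $h\le1/20$, we have $\eta^4\le1.228h^4$, and hence

$$(1-16\eta^4)^{-1}\le1+20h^4. \tag{3.1}$$

Let $\boldsymbol\delta$ be stationary, and let $\boldsymbol\delta_*=\boldsymbol\delta+\boldsymbol\xi$ be a global minimizer. Since $G_j\xi_j\ge0$ and $L_j\ge2z_j^2$, Lemma 2 gives

$$f(\boldsymbol\delta)\ge f_*\ge(1-16\eta^4)f(\boldsymbol\delta)+\frac1{100}\sum_{j=1}^mz_j^2\xi_j^2 .$$

The last sum equals $\|\hat{\boldsymbol y}_{\boldsymbol\delta}-\hat{\boldsymbol y}_{\boldsymbol\delta_*}\|^2$. Together with (3.1), this proves part (1) of the following theorem. Part (2) is proved in Section 4.

**Theorem 1.**

(1) *Suppose that $h\le1/20$. Then every stationary point $\boldsymbol\delta$ and every global minimizer $\boldsymbol\delta_*$ satisfy*

$$f(\boldsymbol\delta)\le(1+20h^4)f_*,\qquad\|\hat{\boldsymbol y}_{\boldsymbol\delta}-\hat{\boldsymbol y}_{\boldsymbol\delta_*}\|^2\le2000h^4f_* .$$

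(2) *There is an absolute constant $c>0$ such that, for every $h\in(0,1)$, some data set with all leverages at most $h$ has a local minimizer $\boldsymbol\delta$ with $f(\boldsymbol\delta)\ge(1+ch^4)f_*$.*

Part (1) involves neither the eigenvalues of $\boldsymbol X'\boldsymbol X$ nor the number of ridge parameters. For example, suppose that $h=O(m/n)$, $m=o(n^{3/4})$ and $f_*=O(n)$. Then all local minima of $f$ agree up to $o(1)$. For comparison, $C_p$ criterion charges twice the error variance for a single degree of freedom on this scale.

### 3.2. Comparison with the Optimal Solution of GCV Criterion

Let $\bar w$ be the mean of $w_1,\dots,w_n$. Then $n$ times GCV criterion is $\|\boldsymbol e\|^2/\bar w^2$. Yanagihara (2018) showed that its minimizer is

$$\hat\delta_j=\min\{1,s^2/z_j^2\}, \tag{3.2}$$

with an explicit threshold satisfying $0<s^2\le\|\boldsymbol r\|^2/(n-m-1)$. As a solution for CV criterion, (3.2) is accurate only to the first order in $h$ (see Appendix C for the proof).

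**Theorem 2.** *The solution (3.2) satisfies $f(\hat{\boldsymbol\delta})\le(1-h)^{-4}f_*$. For every $h\in(0,1)$, some data set with all leverages at most $h$ has $f(\hat{\boldsymbol\delta})\ge(1+h/3)f_*$.*

### 3.3. Two Procedures with Global Guarantees

The first procedure minimizes the upper bound in Lemma 1, following the majorization principle (see Lange *et al.*, 2000). It replaces all the $\delta_j$ simultaneously by

$$\delta_j^+=\min\big\{1,\max\{0,\delta_j-G_j/L_j\}\big\}. \tag{3.3}$$

If $L_j=0$, then $G_j=0$ and $\delta_j$ is left unchanged. One update takes $O(nm)$ operations.

The second procedure replaces $w_i^2$ by its chord over $[\ell,1]$, as in the usual proof of the Kantorovich inequality. It minimizes

$$f_{\mathrm c}(\boldsymbol\delta)=\sum_{i=1}^n\frac{e_i(\boldsymbol\delta)^2}{(1+\ell)w_i(\boldsymbol\delta)-\ell}. \tag{3.4}$$

Each term is the square of an affine function divided by a positive affine function, so $f_{\mathrm c}$ is convex. The two procedures have the following guarantees (see Appendix D for the proof).

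**Theorem 3.**

(1) *Suppose that $h\le1/20$. Let $\boldsymbol\delta^{(t)}$ be the result of $t$ updates (3.3), started from $\boldsymbol 0_m$ or from (3.2). Then*

$$f(\boldsymbol\delta^{(t)})\le\big(1+20h^4+5he^{-t/500}\big)f_* .$$

(2) *For every $h\in(0,1)$ and every $\boldsymbol\delta\in[0,1]^m$,*

$$f_{\mathrm c}(\boldsymbol\delta)\le f(\boldsymbol\delta)\le\Big\{1+\frac{h^2}{4(1-h)}\Big\}f_{\mathrm c}(\boldsymbol\delta).$$

*Hence a minimizer of $f_{\mathrm c}$ minimizes $f$ up to the factor in braces.*

Table 1 evaluates the bounds of Theorems 1–3.

**Table 1.** Upper bounds on $f/f_*-1$, rounded upward

| $h$ | GCV solution | Minimizer of (3.4) | Any stationary point |
|---|---|---|---|
| 0.01 | $0.042$ | $2.6\times10^{-5}$ | $2.0\times10^{-7}$ |
| 0.05 | $0.23$ | $6.6\times10^{-4}$ | $1.3\times10^{-4}$ |
| 0.20 | $1.5$ | $0.013$ | not covered |
| 0.50 | $15$ | $0.13$ | not covered |

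### 3.4. The Best Ratio Attainable in Polynomial Time

For a fixed $h\in(0,1)$, let $\mathcal P(h)$ be the following problem. The input is a rational vector $\boldsymbol y$ and a rational matrix $\boldsymbol X$ whose columns are nonzero, centered and mutually orthogonal, with all leverages at most $h$. In other words, the principal components are supplied and $\boldsymbol Q=\boldsymbol I_k$. An algorithm *achieves the ratio* $\alpha$ if it always returns a rational $\boldsymbol\delta\in[0,1]^m$ with $f(\boldsymbol\delta)\le\alpha f_*$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following statements hold for every fixed $h\in(0,1)$.*

(1) *A polynomial-time algorithm achieves the ratio $1+101h^4/(1-h)$ for $\mathcal P(h)$.*

(2) *It is NP-hard to achieve the ratio $1+ch^4/(1-h)$ for $\mathcal P(h)$, even when the eigenvalues of $\boldsymbol X'\boldsymbol X$ are distinct.*

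Part (1) follows from Theorem 3 (see Appendix D), and part (2) is proved in Section 4.

Theorem 4 shows that, unless $\mathrm P=\mathrm{NP}$, the two procedures are optimal up to a constant factor in the relative error: (3.3) for $h\le1/20$ and (3.4) for $h>1/20$. Letting $h\to1$ shows that no constant ratio can be achieved if the leverage is unrestricted. Since the hard designs are orthogonal, part (2) also applies to ridge regression with one penalty for each original explanatory variable. We do not determine the best constant in front of $h^4/(1-h)$, and the constant $c$ given by our proof is very small.

## 4. Construction of Hard Data Sets

### 4.1. Templates

We first describe a device that lets us prescribe the denominators in (2.2). Fix $q\in\{4,16,64,\dots\}$. A *template* consists of a rational $N\times M$ matrix $\boldsymbol T$, a rational vector $\boldsymbol g$, and a type for each row, where

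$$\boldsymbol T'\boldsymbol T=\nu\boldsymbol I_M,\qquad\boldsymbol T'\boldsymbol g=\nu\boldsymbol 1_M \tag{4.1}$$

for some $\nu>0$. For $\boldsymbol v\in[0,1]^M$, put

$$R_i=g_i-\sum_{j=1}^MT_{ij}v_j,\qquad\Lambda_i=\frac1\nu\sum_{j=1}^MT_{ij}^2v_j .$$

By (4.1), $0\le\Lambda_i\le1$. The type of a row determines its cost and its nominal leverage:

| Type | Cost | Nominal leverage |
|---|---|---|
| F | $R_i^2/(1-\Lambda_i/q)^2$ | $1/q$ |
| S | $R_i^2\sum_tu_t^2/(1-u_t^2\Lambda_i)^2$ | $1-1/q$ |
| $\mathrm W_\omega$, where $\omega\in\{1,\,1-1/q,\,1/q\}$ | $R_i^2/\omega^2$ | $1-\omega$ |

In type S, the vector $\boldsymbol u$ has first entry $1-1/q$, then $q/2$ entries equal to $1/q$, and $3q/2-1$ entries equal to $-1/q$. It is a unit vector whose entries sum to zero.

Let $\Psi(\boldsymbol v)$ be the total cost of the rows. Every template can be realized by a regression data set (see Appendix E for the proof).

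**Lemma 3.** *Fix $q$ and a rational $\tau\in(0,1)$. From a template, one can construct in polynomial time rational data $(\boldsymbol X,\boldsymbol y)$ with the following properties.*

(1) *The columns of $\boldsymbol X$ are nonzero, centered, orthogonal and of distinct lengths.*

(2) *No leverage exceeds the largest nominal leverage by more than $\tau$.*

(3) *Let $\tilde f(\boldsymbol v)$ be the minimum of $f$ subject to $\delta_j=1-v_j$ $(j=1,\dots,M)$. Then, for all $\boldsymbol v\in[0,1]^M$,*

$$(1-\tau)\Psi(\boldsymbol v)\le\tilde f(\boldsymbol v)\le(1+\tau)\Psi(\boldsymbol v).$$

### 4.2. Small and Large Leverages

For small leverages, we encode the maximum cut of a graph. The graph contributes a term of order one per vertex to $\Psi$. To make this term decisive, much larger linear terms must be cancelled, and the rows that cancel them cost $O(q^4)$ per vertex (see Appendix F for the proof).

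**Lemma 4.** *There are absolute constants $q_0\ge4$ and $c_1>0$ such that the following hold for every power of four $q\ge q_0$.*

(1) *It is NP-hard to achieve the ratio $1+c_1q^{-4}$ for $\mathcal P(2/q)$.*

(2) *Some data set with all leverages at most $2/q$ has a local minimizer $\boldsymbol\delta$ with $f(\boldsymbol\delta)\ge(1+c_1q^{-4})f_*$.*

For large leverages, a row of type S acts as a penalty that counts the nonzero coordinates of a vector. This lets us encode the search for a sparse point in an affine space (see Appendix G for the proof).

**Lemma 5.** *For every power of four $q\ge10^6$, it is NP-hard to achieve the ratio $q/10^6$ for $\mathcal P(1-1/(2q))$.*

Both reductions pass through Lemma 3, so their instances have distinct eigenvalues.

We can now complete the proofs of Theorems 1 and 4. Given $h$, let $q$ be the least power of four with $q\ge\max\{q_0,2/h\}$. Then $2/q\le h$ and $q\le8q_0/h$. Lemma 4 (2) therefore gives Theorem 1 (2). Lemma 4 (1) shows that the ratio $1+c_2h^4$ is NP-hard, where $c_2=c_1/(8q_0)^4$. This proves Theorem 4 (2) for $\ell>10^{-8}$, with any $c\le10^{-8}c_2$.

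If $\ell\le10^{-8}$, let $q$ be the largest power of four with $q\le1/(2\ell)$. Then $1-1/(2q)\le h$ and $q>1/(8\ell)$, so $q/10^6\ge1+10^{-8}/\ell$. Lemma 5 now proves the remaining case, with any $c\le10^{-8}$.

## Appendix

### A. Proof of Lemma 1

Quantities without an argument are evaluated at $\boldsymbol\delta$. Put

$$a_i=\sum_jp_{ij}z_j\xi_j,\quad b_i=\sum_jp_{ij}^2\xi_j,\quad\tilde w_i=w_i+b_i\in[\ell,1],\quad c_i=\frac{\rho_ib_i}{w_i}.$$

The change in $\rho_i$ is $\Delta_i=(a_i-\rho_ib_i)/\tilde w_i$, and the change in $\rho_i^2$ is $2\rho_i\Delta_i+\Delta_i^2$. Since $1=\tilde w_i/w_i-b_i/w_i$,

$$2\rho_i\Delta_i=\frac{2\rho_i(a_i-\rho_ib_i)}{w_i}-2c_i\Delta_i .$$

The first terms on the right sum to $2\sum_jG_j\xi_j$. Moreover, $\Delta_i-c_i=a_i/\tilde w_i-\lambda_ic_i$, where $\lambda_i=1+w_i/\tilde w_i\le1+\ell^{-1}$. Hence

$$f(\boldsymbol\delta+\boldsymbol\xi)-f(\boldsymbol\delta)-2\sum_jG_j\xi_j=\sum_i\Big\{\Big(\frac{a_i}{\tilde w_i}-\lambda_ic_i\Big)^2-c_i^2\Big\}. \tag{A.1}$$

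The Cauchy–Schwarz inequality gives $b_i^2\le h\sum_jp_{ij}^2\xi_j^2$. From this, $w_i\ge\ell$ and the orthonormality of the $\boldsymbol p_j$, we obtain

$$\sum_ia_i^2=\sum_jz_j^2\xi_j^2,\qquad\sum_ic_i^2\le\eta\sum_jA_j\xi_j^2. \tag{A.2}$$

For all real $x$ and $t$,

$$x^2/5-t^2/4\le(x-t)^2\le2x^2+2t^2 .$$

Thus the $i$th term of (A.1) is at least $a_i^2/5-K_\ell c_i^2$. Since $\lambda_i\le2/\ell$, it is at most $2\ell^{-2}(a_i^2+4c_i^2)$. Summing over $i$ and using (A.2) proves the lemma.

### B. Proof of Lemma 2

Let $C_j=B_j-\delta_jz_j/\ell$. By (2.1), $\delta_jz_j=\sum_ip_{ij}e_i=\sum_ip_{ij}\rho_iw_i$, so

$$C_j=\sum_ip_{ij}\rho_i\Big(\frac1{w_i}-\frac{w_i}\ell\Big).$$

On $[\ell,1]$, the function $1/w-w/\ell$ decreases from $\eta$ to $-\eta$. Bessel's inequality therefore yields

$$\sum_jC_j^2\le\eta^2f(\boldsymbol\delta). \tag{B.1}$$

From (2.4), we also have

$$A_j=\frac{\delta_jz_j^2}\ell+z_jC_j-G_j\le\frac{z_j^2}\ell+|z_jC_j|+|G_j|. \tag{B.2}$$

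When $h\le1/20$, the following numerical bounds hold:

$$K_\ell\le2.054,\qquad\frac{L_j}{200}\le0.012z_j^2+0.045\eta A_j,\qquad\frac{2.1\eta}{\ell}\le0.118,\qquad2.1\eta\le1 .$$

Using these and (B.2), and then completing the square in $|z_j|$, we find

$$\begin{aligned}\frac{z_j^2}5-K_\ell\,\eta A_j-\frac{L_j}{200}&\ge0.188z_j^2-2.1\eta A_j\\&\ge0.07z_j^2-2.1\eta|z_jC_j|-|G_j|\\&\ge-16\eta^2C_j^2-|G_j|.\end{aligned}$$

Multiply by $\xi_j^2$, and use $\xi_j^2\le|\xi_j|\le1$ on the right side. The lower bound of Lemma 1 and (B.1) then give (2.5).

### C. Proof of Theorem 2

Since $\hat{\boldsymbol\delta}$ minimizes $\|\boldsymbol e\|^2/\bar w^2$ and $\ell\le\bar w\le1$,

$$\|\boldsymbol e(\hat{\boldsymbol\delta})\|^2\le\frac{\|\boldsymbol e(\hat{\boldsymbol\delta})\|^2}{\bar w(\hat{\boldsymbol\delta})^2}\le\frac{\|\boldsymbol r\|^2}{\bar w(\boldsymbol 0_m)^2}\le\frac{f_*}{\ell^2}.$$

The first assertion follows from $f\le\|\boldsymbol e\|^2/\ell^2$.

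For the second assertion, let $q$ be the least multiple of four with $1/q<h$, so that $q\le5/h$. Take $k=1$. On the first $q$ rows, let the column $\boldsymbol x$ repeat the pattern $(1,1,-1,-1)$, and let $\boldsymbol r$ repeat $(1,-1,1,-1)$. Let both vanish on the other rows, and put $\boldsymbol y=\boldsymbol r+b\boldsymbol x$ with $b>0$.

For large $n$, the largest leverage is $1/q+1/n\le h$. By (3.2), $\hat\delta_1\le1/\{(n-2)b^2\}$. Hence, as $n\to\infty$,

$$f(\hat\delta_1)\to\frac q{(1-1/q)^2},\qquad f(1)\to q(1+b^2).$$

Since $(1-1/q)^{-2}>1+2h/5$, a small $b$ and a large $n$ give the assertion.

### D. Proofs of Theorem 3 and Theorem 4 (1)

We begin with Theorem 3 (1). Define

$$\phi_j=\max_{-\delta_j\le x\le1-\delta_j}(-2G_jx-L_jx^2)\ge0,\qquad\Phi=\sum_j\phi_j .$$

The update (3.3) attains these maxima, so Lemma 1 gives $f(\boldsymbol\delta^+)\le f(\boldsymbol\delta)-\Phi$.

Consider the $j$th term of the sum in (2.5). It is nonnegative if $G_j\xi_j\ge0$. Otherwise it equals

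$$3G_j\xi_j+\frac{L_j\xi_j^2}{200}=450\Big\{2G_j\frac{\xi_j}{300}+L_j\Big(\frac{\xi_j}{300}\Big)^2\Big\}\ge-450\phi_j .$$

Taking $\boldsymbol\delta+\boldsymbol\xi$ to be a global minimizer, we obtain

$$f_*\ge(1-16\eta^4)f(\boldsymbol\delta)-450\Phi .$$

Put $\bar f=f_*/(1-16\eta^4)$ and write $x_+=\max\{x,0\}$. Then $\Phi\ge\{f(\boldsymbol\delta)-\bar f\}_+/500$, and so

$$\{f(\boldsymbol\delta^+)-\bar f\}_+\le\Big(1-\frac1{500}\Big)\{f(\boldsymbol\delta)-\bar f\}_+ .$$

By (2.3) and Theorem 2, both starting points satisfy $f\le\ell^{-4}f_*\le(1+5h)f_*$. Iterating the last display and using (3.1) proves part (1).

For part (2), notice that for $w\in[\ell,1]$,

$$w^2\le(1+\ell)w-\ell\le\frac{(1+\ell)^2}{4\ell}w^2 .$$

The left inequality is $(w-\ell)(1-w)\ge0$, and the right one is $\{(1+\ell)w-2\ell\}^2\ge0$. Since $(1+\ell)^2/(4\ell)=1+h^2/(4\ell)$, part (2) follows.

We turn to Theorem 4 (1). For an input of $\mathcal P(h)$, the numbers $p_{ij}^2$, $p_{ij}z_j$ and $z_j^2$ are rational. We run the procedures with $h$ replaced by the actual largest leverage, which is also rational. This can only improve the bounds of Theorem 3.

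If $h\le1/20$, apply $\lceil500\log(5/h^3)\rceil$ updates (3.3), starting from $\boldsymbol 0_m$. This achieves the ratio $1+21h^4$. The number of updates does not depend on the input, so all numbers have polynomial length.

If $h>1/20$, then $h^2/4\le100h^4$. For any fixed $\epsilon>0$, the ellipsoid method minimizes the convex function $f_{\mathrm c}$ on the cube in polynomial time with additive error $\epsilon\|\boldsymbol r\|^2\le\epsilon f_*$ (Grötschel *et al.*, 1988). This achieves the ratio $(1+\epsilon)(1+100h^4/\ell)$, which suffices when $\epsilon$ is small.

### E. Proof of Lemma 3

Put $\tau_0=\tau/(4q)$, and choose a multiple $S$ of $q$ with $S^{-2}\le\tau_0/2$. To each row $i$ of the template, attach a rational unit vector $\boldsymbol u$ whose entries sum to zero:

- for type F, take $q$ entries $\pm q^{-1/2}$;
- for type S, take the vector defined in Section 4.1;
- for type $\mathrm W_\omega$, take $S^2$ entries $\pm1/S$.

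Replace the row $(T_{i1},\dots,T_{iM},g_i)$ by the block of its multiples by the entries $u_t$. Append zero rows until $1/n\le\tau_0/2$. This gives $M$ *free* columns and a vector $\boldsymbol y_0$. They are all centered, and they satisfy the same relations (4.1) as $\boldsymbol T$ and $\boldsymbol g$.

Next, divide each block of type $\mathrm W_\omega$ into *cells* of $q$ rows on which $u_t$ is constant. For each cell, add *frozen* columns that vanish outside the cell:

- if $\omega=1$, add none;
- if $\omega=1-1/q$, add one column with entries $\pm1$ summing to zero;
- if $\omega=1/q$, add the $q-1$ integer Helmert contrasts.

The frozen columns $\boldsymbol x_j$ are centered and mutually orthogonal. They are orthogonal to the free columns and to $\boldsymbol y_0$, because those vectors are constant on cells. They contribute exactly $1-\omega$ to the leverage of each row of their cell. The free columns contribute at most $u_t^2$, and the intercept contributes $1/n$. This proves (2).

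Choose an integer $Z$ of polynomial length with

$$(Z\tau_0)^2\ge q^2\sum_i\Big(|g_i|+\sum_j|T_{ij}|\Big)^2 .$$

The right side bounds $\Psi$ on the cube. Set $\boldsymbol y=\boldsymbol y_0+Z\sum_{\text{frozen}}\boldsymbol x_j$. The OLS coefficients are then $1$ for the free columns and $Z$ for the frozen ones. Hence the residual in position $t$ of block $i$ is $u_tR_i+\zeta_{it}$, where $\boldsymbol\zeta=Z\sum_{\text{frozen}}\delta_j\boldsymbol x_j$. The vector $\boldsymbol\zeta$ vanishes outside the cells and sums to zero on each cell. The appended rows have zero residual.

Call $1-u_t^2\Lambda_i$ the nominal denominator for types F and S, and call $\omega$ the nominal denominator for type $\mathrm W_\omega$. All nominal denominators are at least $1/q$. If $\delta_j\le\tau_0$ for all frozen $j$, then each actual denominator in a block differs from the nominal one by at most $\tau_0$. Their ratio thus lies in $[1-\tau/4,1+\tau/4]$.

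Setting all frozen $\delta_j$ to zero now gives

$$\tilde f\le(1-\tau/4)^{-2}\Psi\le(1+\tau)\Psi .$$

For the lower bound, suppose first that some frozen $\delta_j$ exceeds $\tau_0$. Since $z_j^2\ge Z^2$, (2.3) gives $f\ge(Z\tau_0)^2\ge\Psi$. Otherwise, on each cell,

$$\sum_t(u_tR_i+\zeta_{it})^2\ge\sum_tu_t^2R_i^2,$$

and therefore $f\ge(1+\tau/4)^{-2}\Psi\ge(1-\tau)\Psi$. This proves (3).

Finally, multiply the columns by positive integers to make their lengths distinct. This changes neither the leverages nor $f$, and it gives (1).

### F. Proof of Lemma 4

We use the following result of Berman and Karpinski (1999). There is a constant $\gamma>0$ such that, given a 3-regular graph with $M$ vertices and a number $K$, it is NP-hard to distinguish whether the maximum cut is at least $K$ or at most $K-\gamma M$.

Consider a 3-regular graph with vertices $1,\dots,M$ and edge set $\mathcal E$. Put $\kappa=1/(89q)$ and $\omega=1-1/q$, and let $\boldsymbol\iota_j$ be the $j$th coordinate vector. Take the following template:

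| One row for each | Row of $\boldsymbol T$ | Entry of $\boldsymbol g$ | Type |
|---|---|---|---|
| vertex $j$ | $9\boldsymbol\iota_j'$ | $2/(27\kappa)$ | F |
| edge $\{j,l\}$ | $\boldsymbol\iota_j'+\boldsymbol\iota_l'$ | $2/\kappa$ | F |
| edge $\{j,l\}$ | $\boldsymbol\iota_j'-\boldsymbol\iota_l'$ | $0$ | F |
| vertex $j$ | $\boldsymbol\iota_j'$ | $\alpha_1$ | $\mathrm W_1$ |
| vertex $j$ | $\boldsymbol\iota_j'$ | $\alpha_2$ | $\mathrm W_\omega$ |

Here $\alpha_1$ and $\alpha_2$ solve

$$\alpha_1+\alpha_2=89-\frac{20}{3\kappa},\qquad\alpha_1+\frac{\alpha_2}{\omega^2}=\frac{52}{9\kappa}+\frac52. \tag{F.1}$$

The columns of $\boldsymbol T$ are orthogonal with squared length $81+6+2=89$. By the first equation of (F.1), (4.1) holds with $\nu=89$. All nominal leverages are at most $1/q$. Since $\omega^{-2}-1\ge2/q$, both $\alpha_1$ and $\alpha_2$ are $O(q^2)$. Hence

$$\Psi(\boldsymbol 0_M)=O(q^4M). \tag{F.2}$$

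All implied constants in this appendix are absolute.

For $t\in\{2/3,2\}$ and $0\le s\le1/4$,

$$\Big(\frac{t-s}{1-s}\Big)^2=t^2+2t(t-1)s+(t-1)(3t-1)s^2+O(s^3).$$

The cost of the first kind of row is $(9\kappa)^{-2}$ times this expression, with $t=2/3$ and $s=81\kappa v_j$. The cost of the second kind is $\kappa^{-2}$ times it, with $t=2$ and $s=\kappa(v_j+v_l)$. Subtract from each cost its value at $\boldsymbol v=\boldsymbol 0_M$. Up to errors $O(1/q)$, the first three kinds of rows contribute

$$-\frac{4v_j}{9\kappa}-27v_j^2,\qquad\frac{4(v_j+v_l)}\kappa+5(v_j+v_l)^2,\qquad(v_j-v_l)^2,$$

respectively. By (F.1), the last two kinds together contribute

$$-\Big(\frac{104}{9\kappa}+5\Big)v_j+2v_j^2 .$$

Each vertex lies on three edges, so the terms in $1/\kappa$ cancel. We obtain

$$|\Psi(\boldsymbol v)-\Psi(\boldsymbol 0_M)-\psi(\boldsymbol v)|\le C_0M/q \tag{F.3}$$

on the whole cube, where $C_0$ is an absolute constant and

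$$\begin{aligned}\psi(\boldsymbol v)&=-\sum_j(5v_j+7v_j^2)+8\sum_{\{j,l\}\in\mathcal E}v_jv_l\\&=7\sum_jv_j(1-v_j)-4\sum_{\{j,l\}\in\mathcal E}(v_j+v_l-2v_jv_l).\end{aligned}$$

The last sum is the expected size of the random cut that contains each vertex $j$ independently with probability $v_j$. The term $7\sum_jv_j(1-v_j)$ is nonnegative and vanishes on $\{0,1\}^M$. Therefore $\min\psi$ equals $-4$ times the maximum cut.

To prove (1), let $q\ge C_0/\gamma$ and put $Y=\Psi(\boldsymbol 0_M)-4K+C_0M/q$. We may assume that $0\le K\le3M/2$. Then (F.2) gives $0<Y\le C_1q^4M$ for an absolute constant $C_1\ge2\gamma$. By (F.3), the two cases of the cut problem give

$$\min\Psi\le Y\qquad\text{and}\qquad\min\Psi\ge Y+2\gamma M\ge(1+\epsilon)Y,$$

respectively, where $\epsilon=2\gamma/(C_1q^4)\le1$.

Apply Lemma 3 with $\tau\le\min\{1/q,\epsilon/8\}$. The leverages are at most $2/q$. In the first case, $f_*\le(1+\tau)Y$. In the second case, $f_*\ge(1+\epsilon/2)(1+\tau)Y$. Since $f$ can be evaluated exactly, an algorithm with ratio $1+\epsilon/3$ distinguishes the two cases. This proves (1).

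To prove (2), take the complete graph on four vertices and $\boldsymbol v_0=(1,0,0,0)'$. Then $\psi(\boldsymbol v_0)=-12$ and $\min\psi=-16$. The gradient of $\psi$ at $\boldsymbol v_0$ is $(-19,3,3,3)'$, so $\boldsymbol v_0$ is a strict local minimizer on the cube. Choose $\varrho>0$ and $\epsilon_0\in(0,1/2)$ such that, within the cube,

$$\psi\ge-12\ \text{ if }\|\boldsymbol v-\boldsymbol v_0\|\le\varrho,\qquad\psi>-12+2\epsilon_0\ \text{ if }\|\boldsymbol v-\boldsymbol v_0\|=\varrho .$$

For large $q$ and sufficiently small $\tau\le1/q$, (F.3) and Lemma 3 give $|\tilde f-\Psi(\boldsymbol 0_4)-\psi|\le\epsilon_0$. A minimizer of $f$ subject to $\|\boldsymbol v-\boldsymbol v_0\|\le\varrho$ must then satisfy this constraint strictly, so it is a local minimizer of $f$. Its value exceeds $f_*$ by at least $4-2\epsilon_0\ge3$, whereas $f_*=O(q^4)$ by (F.2). This proves (2).

### G. Proof of Lemma 5

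**The source problem.** An instance of Smooth Label Cover consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e$ and each endpoint $\alpha$ of $e$, a map $\pi_{e\alpha}:\{1,\dots,K\}\to\{1,\dots,K'\}$. A labeling $\alpha\mapsto i_\alpha$ satisfies the edge $e=\{\alpha,\alpha'\}$ if $\pi_{e\alpha}(i_\alpha)=\pi_{e\alpha'}(i_{\alpha'})$.

We use the following theorem of Khot (2002) and Guruswami *et al.* (2016), as stated in Briët *et al.* (2017, Theorem 2.1). For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, there are constants $K$ and $K'$ for which it is NP-hard to distinguish between the following cases:

- *Yes:* some labeling satisfies all edges;
- *No:* every labeling satisfies less than a fraction $\zeta$ of the edges.

The instances have two further properties. Every fiber of every $\pi_{e\alpha}$ has at most $t$ elements. For each vertex $\alpha$ and labels $i\ne i'$, the equality $\pi_{e\alpha}(i)=\pi_{e\alpha}(i')$ holds for at most a fraction $\gamma$ of the edges at $\alpha$.

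We take $\zeta=(64q^3)^{-2}$, and then $\gamma=(256t^2q^3)^{-2}$.

**An affine space.** Consider families of vectors $\boldsymbol a_\alpha\in\mathbb R^K$ $(\alpha\in\mathcal V)$ such that

$$\sum_ia_\alpha(i)=1,\qquad\sum_{i\in\pi_{e\alpha}^{-1}(l)}a_\alpha(i)=\sum_{i\in\pi_{e\alpha'}^{-1}(l)}a_{\alpha'}(i) \tag{G.1}$$

for all vertices, all edges $e=\{\alpha,\alpha'\}$ and all $l$. If (G.1) has no solution, we are in the No case and can detect this in polynomial time. So assume that it has one.

Call a vertex *heavy* if $\|\boldsymbol a_\alpha\|^2>8q$, and *flat* if $\max_i|a_\alpha(i)|\le1/q$.

*Claim. In the No case, every solution of (G.1) makes at least a quarter of the vertices heavy or flat.*

The edge constraints in (G.1), and the following argument for the claim, are taken from Guruswami *et al.* (2016) and Briët *et al.* (2017, Section 3).

Suppose that the claim fails, and call the vertices that are neither heavy nor flat *good*. By regularity, more than half of the edges join two good vertices. For a good vertex, put

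$$\mathcal A_\alpha=\Big\{i:|a_\alpha(i)|\ge\frac1{2q}\Big\},\qquad\mathcal B_\alpha=\Big\{i:|a_\alpha(i)|\ge\frac1{4tq}\Big\}.$$

Then $1\le|\mathcal A_\alpha|\le32q^3$ and $|\mathcal B_\alpha|\le128t^2q^3$. By a union bound, $\pi_{e\alpha}$ fails to be injective on $\mathcal B_\alpha$ for at most a fraction $\gamma|\mathcal B_\alpha|^2/2\le1/8$ of the edges at $\alpha$. Hence more than a quarter of all edges join good vertices and have this injectivity at both ends.

Take such an edge $e=\{\alpha,\alpha'\}$, a label $i$ with $|a_\alpha(i)|>1/q$, and $l=\pi_{e\alpha}(i)$. In any fiber, the labels outside the corresponding set $\mathcal B$ contribute at most $1/(4q)$ in absolute value to the sum in (G.1). The fiber sum at $\alpha$ therefore exceeds $3/(4q)$ in absolute value, and so does the sum at $\alpha'$. The fiber at $\alpha'$ contains at most one label of $\mathcal B_{\alpha'}$, so it must contain a label of $\mathcal A_{\alpha'}$.

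Now label each good vertex independently and uniformly from $\mathcal A_\alpha$. The expected fraction of satisfied edges exceeds $(32q^3)^{-2}/4=\zeta$. This contradicts the No case and proves the claim.

Next, for $\alpha\in\mathcal V$ and $\varphi\in\{1,\dots,q\}^K$, define

$$\tilde x_{\alpha,\varphi}=\sum_{i:\,\varphi(i)=1}a_\alpha(i). \tag{G.2}$$

As the family $(\boldsymbol a_\alpha)$ runs over the solutions of (G.1), the vector $\tilde{\boldsymbol x}$ runs over a rational affine space $\mathcal L\subset\mathbb R^M$, where $M=|\mathcal V|q^K$. In the Yes case, the indicator vectors of the labels solve (G.1). Thus $\mathcal L$ then contains a vector in $\{0,1\}^M$ with exactly $M/q$ ones.

**The template.** Let $\boldsymbol\Pi$ be the orthogonal projection onto the orthogonal complement of the direction space of $\mathcal L$, and let $\boldsymbol b$ be the point of $\mathcal L$ nearest to the origin. Both are rational and computable in polynomial time. They satisfy $\boldsymbol\Pi\boldsymbol b=\boldsymbol b$, and $\|\boldsymbol\Pi\boldsymbol x-\boldsymbol b\|$ is the distance from $\boldsymbol x$ to $\mathcal L$. Put $\boldsymbol U=\boldsymbol I_M-\boldsymbol\Pi/5$ and

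$$\boldsymbol T=\begin{pmatrix}\boldsymbol I_M&\boldsymbol I_M\\ \frac35\boldsymbol\Pi&-\frac35\boldsymbol\Pi\\ \boldsymbol U&-\boldsymbol U\end{pmatrix},\qquad\boldsymbol g=\boldsymbol T\boldsymbol 1_{2M}+\begin{pmatrix}\boldsymbol 0_M\\-\frac35\boldsymbol b\\ \frac9{20}\boldsymbol b\end{pmatrix}.$$

Since $\boldsymbol U^2=\boldsymbol I_M-9\boldsymbol\Pi/25$ and $\boldsymbol U\boldsymbol b=4\boldsymbol b/5$, (4.1) holds with $\nu=2$ and $2M$ columns. Give the three blocks of rows the types S, $\mathrm W_{1/q}$ and $\mathrm W_1$, respectively.

Split $\boldsymbol 1_{2M}-\boldsymbol v$ into halves $\boldsymbol\delta^{[1]},\boldsymbol\delta^{[2]}\in[0,1]^M$, and put

$$\boldsymbol x=\boldsymbol\delta^{[1]}-\boldsymbol\delta^{[2]},\qquad\boldsymbol s=(\boldsymbol\delta^{[1]}+\boldsymbol\delta^{[2]})/2 .$$

Then

$$\Psi=\sum_{j=1}^M\chi(s_j)+\frac{9q^2}{25}\|\boldsymbol\Pi\boldsymbol x-\boldsymbol b\|^2+\Big\|\boldsymbol U\boldsymbol x+\frac9{20}\boldsymbol b\Big\|^2,\qquad\chi(s)=\sum_l\frac{4s^2u_l^2}{\{1-u_l^2(1-s)\}^2}. \tag{G.3}$$

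We have $\chi(0)=0$. Also $\chi\le4$, because $1-u_l^2(1-s)\ge s$. For a lower bound, keep only the term $l=1$. Since $u_1^2\ge1/4$, $1-u_1^2\le2/q$ and $s_j\ge|x_j|/2$,

$$\chi(s_j)\ge\frac{s_j^2}{(2/q+s_j)^2}\ge\frac{x_j^2}{(4/q+|x_j|)^2}. \tag{G.4}$$

**The Yes case.** Let $\boldsymbol\delta^{[1]}$ be the vector of $\mathcal L$ with $M/q$ ones, and let $\boldsymbol\delta^{[2]}=\boldsymbol 0_M$. The second term of (G.3) vanishes. The first is at most $4M/q$. The third is also at most $4M/q$, because $\|\boldsymbol b\|\le\|\boldsymbol x\|$. Hence

$$\min\Psi\le8M/q. \tag{G.5}$$

**The No case.** Fix any $\boldsymbol v$. Let $\tilde{\boldsymbol x}$ be the point of $\mathcal L$ nearest to $\boldsymbol x$, and represent it in the form (G.2). By (G.3) and (G.4), $\Psi\ge\sum_j\Gamma_j$, where

$$\Gamma_j=\frac{x_j^2}{(4/q+|x_j|)^2}+\frac{9q^2}{25}(x_j-\tilde x_j)^2 .$$

Fix a vertex $\alpha$, draw $\varphi$ uniformly, and put $W=\tilde x_{\alpha,\varphi}$. The events $\{\varphi(i)=1\}$ are independent with probability $1/q$. Thus $W$ has mean $1/q$ and variance $\sigma_\alpha^2=q^{-1}(1-q^{-1})\|\boldsymbol a_\alpha\|^2$.

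If $\alpha$ is heavy, then $\mathbb EW^2\ge4$. Since $|x_{\alpha,\varphi}|\le1$, Minkowski's inequality gives $\mathbb E(x_{\alpha,\varphi}-W)^2\ge1$. Hence $\mathbb E\,\Gamma_{\alpha,\varphi}\ge1$.

If $\alpha$ is flat, then $\mathbb E(W-1/q)^4\le3\sigma_\alpha^4+\sigma_\alpha^2/q^2$, and so

$$\mathbb EW^4\le8\big(q^{-4}+3\sigma_\alpha^4+q^{-2}\sigma_\alpha^2\big)\le24(\mathbb EW^2)^2 .$$

The Paley–Zygmund inequality for $W^2$, together with $\mathbb EW^2\ge q^{-2}$, gives

$$\Pr\Big(|W|\ge\frac1{2q}\Big)\ge\frac{(3/4)^2}{24}=\frac3{128}.$$

On this event, at least one of $|x_{\alpha,\varphi}|$ and $|x_{\alpha,\varphi}-W|$ is at least $1/(4q)$. In either case $\Gamma_{\alpha,\varphi}\ge1/289$.

Combining the two kinds of vertices with the claim, we obtain

$$\min\Psi\ge\frac M4\cdot\frac3{128}\cdot\frac1{289}\ge\frac M{50000}. \tag{G.6}$$

Finally, apply Lemma 3 with $\tau=1/(2q)$. All leverages are at most $1-1/(2q)$. By (G.5) and (G.6), the lower bound on $f_*$ in the No case is at least

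$$\frac{1-\tau}{1+\tau}\cdot\frac q{400000}>\frac q{10^6}$$

times the upper bound in the Yes case. An algorithm with ratio $q/10^6$ would therefore distinguish the two cases, which proves Lemma 5.
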